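# The critical Lipschitz moment of a single-projection proximal algorithm for stochastic mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which moments of the random Lipschitz modulus $\mathcal L(\xi)$ are needed by the single-projection proximal algorithm (SiPPA) of Dilshad, Al-Dayel, Nwawuru and Agarwal. We consider solvable monotone problems in $\mathbb R^n$ with a closed convex feasible set, a real-valued convex regularizer, uniformly bounded oracle variance, and batch sizes with $\sum_k1/N_k<\infty$. The iterates converge almost surely without any moment condition, but their limit need not be a solution. For $N_k\asymp k^\tau$ with $\tau>1$, the condition $\mathbb E[\mathcal L^p]<\infty$ guarantees almost sure convergence to a solution if and only if $p>\tau/(\tau+4)$. It guarantees stepsizes bounded away from zero if and only if $p\ge1+1/\tau$. For superpolynomial batches, it guarantees convergence to a solution if and only if $p\geq1$. The example that stalls is two-dimensional, with a constant expected operator and bounded noise. It also shows that the published convergence theorem for SiPPA needs an additional hypothesis.

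**Keywords:** golden ratio; variational inequality; adaptive stepsize; heavy tails; almost sure convergence; lower bound

**Mathematics Subject Classification:** 65K15, 90C33, 90C15, 62L20

## 1. Introduction

Many optimization and equilibrium models involve an operator that can be observed only through samples. A common formulation is the stochastic mixed variational inequality problem (SMVIP): find $x\in X$ such that
$$\langle T(x),y-x\rangle+g(y)-g(x)\ge0\quad\forall y\in X,\qquad T(x):=\mathbb E[T(x,\xi)].\tag{1.1}$$
Here $X\subset\mathbb R^n$ is closed and convex, $g$ is convex, and $T$ is monotone. When $T$ is a gradient, (1.1) describes regularized stochastic optimization. When $g=0$, it is a stochastic variational inequality.

A method that estimates its stepsize from samples sees the Lipschitz modulus $\mathcal L(\xi)$ of $T(\cdot,\xi)$. This modulus can have a very heavy tail even when the noise is bounded and $T$ is constant.

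For deterministic problems, Malitsky [1] introduced golden ratio algorithms with stepsizes computed from difference quotients. Soe et al. [2] recently extended their parameter range. Eventually increasing explicit stepsizes were studied by Hoai et al. [3] and Hoai [4]. Oikonomidis et al. [5] analyzed adaptive stepsizes with no positive lower bound for deterministic convex minimization with Hölder gradients.

In the stochastic setting, Iusem et al. [6] combined growing batches with a line search. They assume a moment of the sample modulus of order at least two on compact sets and at least four in general. They do not need uniformly bounded variance, and they also treat Hölder samples. The line search of Xiao et al. [7] is analyzed for uniformly Lipschitz samples, and the explicit stochastic rule of Chu et al. [8] for finite sums.

Dilshad et al. [9] proposed SiPPA, a golden ratio method whose stepsize is driven by a difference quotient of the current batch. Their Theorem 1 asserts almost sure convergence to a solution with no integrability condition on $\mathcal L$. Its proof rests on a positive lower bound for the stepsizes [9, Lemma 3], in which $\mathcal L(\xi)$ is treated as a constant.

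**Motivation and contributions:** We ask how heavy the tail of $\mathcal L$ can really be. We work with real-valued $g$, uniformly bounded variance and $\sum_k 1/N_k<\infty$ (Section 3.1), and prove the following.

i) The iterates of SiPPA converge almost surely. Their limit is a solution if $\mathbb E\mathcal L<\infty$ (Theorem 1).

ii) If $N_k=O(k^\tau)$, a finite moment of any order $p>\tau/(\tau+4)$ suffices (Theorem 2).

iii) If $N_k\ge ck^\tau$, a finite moment of order $\tau/(\tau+4)$ does not suffice. SiPPA can then stall at a non-solution with probability arbitrarily close to one (Theorem 3). Hence [9, Theorem 1] is false as stated.

iv) For $N_k\asymp k^\tau$, the exact moment that keeps the stepsizes away from zero has order $1+1/\tau$ (Lemma 3 and Proposition 1).

For example, with $N_k=k^2$ a positive lower bound on the stepsizes requires $p\ge3/2$, whereas convergence to a solution requires only $p>1/3$. Faster batch growth makes the latter requirement stronger. We know of no earlier sharp moment threshold for the convergence of a stochastic method with difference-quotient stepsizes. Our lower bounds concern SiPPA, not all algorithms.

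**Organization:** Section 2 collects tools on monotone operators. Section 3 states the assumptions and the algorithm. Section 4 proves the sufficient conditions, Section 5 constructs the matching examples, and Section 6 concludes.

## 2. Preliminary

**Notation.** We write $\iota_X$ for the convex indicator function of $X$, and $N_k\asymp k^\tau$ if $N_k/k^\tau$ lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the sample path. For a maximal monotone operator $A$, the element of least norm in $Ax$ is denoted by $A^0x$.

**Lemma 1.** *The following facts are known.*

*i) [10] If $T:X\to\mathbb R^n$ is continuous and monotone and $g:\mathbb R^n\to\mathbb R$ is convex, then $T+\partial(g+\iota_X)$ is maximal monotone. In particular, its graph is closed and its values are convex.*

*ii) [11, Theorem 3.1] If $A$ is maximal monotone and $y\in\operatorname{dom}A$, there is a unique Lipschitz curve $y(t)=S_ty$, $t\ge0$, with $y(0)=y$ and $-\dot y(t)\in Ay(t)$ almost everywhere. Its right derivative is $-A^0y(t)$ at every $t\ge0$, and each $S_t$ is nonexpansive.*

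*iii) [12, Theorem 1.6.15] A nonexpansive map of a compact metric space onto itself is an isometry.*

The next lemma uses the observation, going back to Dafermos and Slemrod [13], that a contraction semigroup acts isometrically on its limit sets.

**Lemma 2.** *Let $A$ be maximal monotone on $\mathbb R^n$, and let $z_{k+1}=z_k-t_kv_k$ with $t_k>0$, $t_k\to0$ and $\sum t_k=\infty$. Suppose that $(z_k,v_k)$ is bounded and that its distance to the graph of $A$ tends to zero. Then every cluster point $y$ of $\{z_k\}$ satisfies*
$$\langle w,A^0y\rangle=\|A^0y\|^2\qquad\forall w\in Ay.$$

*Proof.* The cluster set $Z$ is compact and lies in $\operatorname{dom}A$. Let $z(\cdot)$ be the piecewise linear curve that travels from $z_k$ to $z_{k+1}$ in time $t_k$. Given $y\in Z$, the Arzelà–Ascoli theorem provides time shifts of $z(\cdot)$ that converge locally uniformly to a Lipschitz curve $y(\cdot):\mathbb R\to Z$ with $y(0)=y$.

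For $w'\in Ax'$, monotonicity gives
$$\tfrac{d}{dt}\tfrac12\|z(t)-x'\|^2\le-\langle w',z(t)-x'\rangle+o(1)\qquad(t\to\infty).$$
Integrate, pass to the limit and differentiate. At every point of differentiability of $y(\cdot)$ this gives $\langle-\dot y(t)-w',y(t)-x'\rangle\ge0$. By maximality, $-\dot y(t)\in Ay(t)$.

Thus $S_ty=y(t)$ and $S_ty(-t)=y$ for $t\ge0$. So $S_tZ=Z$, and $S_t$ is an isometry of $Z$. Consequently $\|y(t+\epsilon)-y(t)\|$ does not depend on $t$, and neither does $\|A^0y(t)\|$. Since the graph is closed and the element of least norm is unique, $A^0y(t)\to A^0y$ as $t\to0$. Hence $(y(-t)-y)/t\to A^0y$ as $t\downarrow0$.

For $w\in Ay$, divide $\langle A^0y(-t)-w,y(-t)-y\rangle\ge0$ by $t$ and let $t\downarrow0$. We obtain $\langle w,A^0y\rangle\le\|A^0y\|^2$. The reverse inequality holds because $A^0y$ is the projection of $0$ onto $Ay$. □

## 3. Algorithm

### 3.1. Assumptions

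(A1) The map $T(\cdot,\cdot)$ is measurable, and there is a finite measurable $\mathcal L(\xi)\ge1$ such that, almost surely, $\|T(x,\xi)-T(y,\xi)\|\le\mathcal L(\xi)\|x-y\|$ for all $x,y\in X$.

(A2) The set $X$ is nonempty, closed and convex, and $g:\mathbb R^n\to\mathbb R$ is convex.

(A3) The expected operator $T$ is monotone on $X$, and the solution set $\Gamma$ of (1.1) is nonempty.

(A4) $\mathbb E\|T(x,\xi)-T(x)\|^2\le\sigma^2$ for all $x\in X$.

(A5) The batches $\xi_k=\{\xi_k^j\}_{j=1}^{N_k}$ consist of mutually independent copies of $\xi$. Their sizes are deterministic and satisfy $\sum_k1/N_k<\infty$.

**Remark 1.** These assumptions are stronger than those of [9] in two respects: $g$ is real-valued, with constraints carried by $X$, and the variance bound holds on all of $X$. Our counterexamples therefore also satisfy the assumptions of [9]. The regularizers used in the applications of [9] satisfy (A2).

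### 3.2. The algorithm for solving (1.1)

Put $h=g+\iota_X$ and $T(x,\xi_k)=N_k^{-1}\sum_jT(x,\xi_k^j)$.

**Algorithm 1** (SiPPA [9]). Choose $x_1=x_0=z_0\in X$, $\lambda_0>0$, $1<\theta<\frac{1+\sqrt5}2$, $0<a_1<a_0<\theta/2$, and a summable sequence $\beta_k\ge0$. Set $q=1/\theta$ and $\alpha=1-q$. For $k\ge1$, compute
$$Q_k=\frac{\|T(x_k,\xi_k)-T(x_{k-1},\xi_k)\|}{\|x_k-x_{k-1}\|}\qquad(0/0:=0),$$
$$\lambda_k=\begin{cases}a_1/Q_k,&\text{if }\lambda_{k-1}Q_k>a_0,\\(1+\beta_{k-1})\lambda_{k-1},&\text{otherwise},\end{cases}$$
$$z_k=\alpha x_k+qz_{k-1},\qquad x_{k+1}=\operatorname{prox}_{\lambda_kh}\big(z_k-\lambda_kT(x_k,\xi_k)\big).$$

We call $k$ a *cut* if $\lambda_{k-1}Q_k>a_0$, and let $J_k$ be the number of cuts up to $k$. We write $\rho=a_1/a_0<1$, $B=\prod_k(1+\beta_k)$, and
$$G_k=T(x_k,\xi_k),\quad d_k=x_k-x_{k-1},\quad s_k=z_k-x_{k+1},\quad v_k=s_k/\lambda_k.$$
The updates give
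$$v_k-G_k\in\partial h(x_{k+1}),\qquad z_{k+1}=z_k-\alpha s_k,\qquad d_{k+1}=qs_{k-1}-s_k.\tag{3.1}$$

**Remark 2.** Multiplying $T(\cdot,\xi)$ and $g$ by a positive constant has the same effect on the iterates as multiplying $\lambda_0$ by that constant. An example for small $\lambda_0$ therefore yields an example for any prescribed $\lambda_0$.

## 4. Convergence analysis

Throughout this section, (A1)–(A5) hold. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_{k-1})$. Then $x_k$, $z_k$ and $\lambda_{k-1}$ are $\mathcal F_k$-measurable, but $\lambda_k$ need not be.

### 4.1. Almost sure convergence

We start with the stepsizes.

**Lemma 3.**

*i) For $i\le k$ we have $\lambda_k\le B\rho^{J_k-J_i}\lambda_i$. Hence $\sum_{k\text{ a cut}}\lambda_{k-1}<\infty$. If there are infinitely many cuts, then $\lambda_k\to0$. Otherwise $\inf_k\lambda_k>0$.*

*ii) If $\mathbb E\mathcal L<\infty$, then $\sum_k\lambda_k=\infty$ a.s.*

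*iii) If $N_k\asymp k^\tau$ with $\tau>1$ and $\mathbb E\mathcal L^{1+1/\tau}<\infty$, then $\inf_k\lambda_k>0$ a.s.*

*Proof.* Part i) holds because a cut gives $\lambda_k<\rho\lambda_{k-1}$, while any other step multiplies the stepsize by $1+\beta_{k-1}$. We also have
$$\lambda_k\ge\min\Big\{\lambda_0,\frac{a_1}{\max_{i\le k}Q_i}\Big\},\qquad Q_k\le\frac1{N_k}\sum_j\mathcal L(\xi_k^j).\tag{4.1}$$

ii) If $\sum\lambda_k<\infty$, then $k\lambda_k\le2B\sum_{i\ge k/2}\lambda_i\to0$, so $k^{-1}\max_{i\le k}Q_i\to\infty$. This variable has expectation at most $\mathbb E\mathcal L$. By Fatou's lemma, the event has probability zero.

iii) We use the classical truncation argument for complete convergence. Truncating at $N_k$ and applying Chebyshev's inequality gives
$$\mathbb P(Q_k>\mathbb E\mathcal L+1)\le N_k\mathbb P(\mathcal L>N_k)+N_k^{-1}\mathbb E[\mathcal L^2\mathbf 1_{\{\mathcal L\le N_k\}}].$$
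For $t\ge1$ we have $\sum_{k:N_k<t}N_k\le Ct^{1+1/\tau}$ and $\sum_{k:N_k\ge t}N_k^{-1}\le Ct^{-1+1/\tau}$. The probabilities are therefore summable. Hence $\sup_kQ_k<\infty$ a.s., and (4.1) applies. □

The next lemma adapts the energy inequality of Malitsky [1]. As in [7, 8], additional errors are charged to the iterations at which the stepsize decreases.

**Lemma 4.** *The operator $T$ is uniformly continuous. Moreover, on an event $\Omega_0$ of probability one:*

*i) $\{x_k\}$, $\{z_k\}$ and $\{v_k\}$ are bounded, $s_k\to0$, $d_k\to0$, and $G_k-T(x_{k+1})\to0$;*

*ii) $\|z_k-x^*\|$ converges for every $x^*\in\Gamma$;*

*iii) if there are infinitely many cuts, then $\|d_k\|/\lambda_{k-1}\to0$ along them.*

*Proof.* **Continuity.** Take $M$ with $\pi_M:=\mathbb P(\mathcal L>M)\le1/2$, and put $D=T(x,\xi)-T(y,\xi)$. Then
$$(1-\pi_M)\mathbb ED=\mathbb E[D\mathbf 1_{\{\mathcal L\le M\}}]+\mathbb E[(D-\mathbb ED)\mathbf 1_{\{\mathcal L>M\}}].$$
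By (A4) and the Cauchy–Schwarz inequality,
$$\|T(x)-T(y)\|\le M\|x-y\|+4\sigma\sqrt{\pi_M}.\tag{4.2}$$
Since $\pi_M\to0$ as $M\to\infty$, the operator $T$ is uniformly continuous.

**The event $\Omega_0$.** Put $\varepsilon_k=G_k-T(x_k)$, $\varepsilon_k'=T(x_{k-1},\xi_k)-T(x_{k-1})$ and $M_k=1+\max_{i\le k}\|x_i\|$. Let $\Omega_0$ be the event on which the three series
$$\sum_k(\|\varepsilon_k\|^2+\|\varepsilon'_k\|^2),\qquad\sum_k\lambda_k\varepsilon_k,\qquad\sum_k\lambda_k\langle\varepsilon_k,x_k\rangle/M_k\tag{4.3}$$
converge. The first has finite expectation. The other two become $L^2$-bounded martingales when $\lambda_k$ is replaced by the $\mathcal F_k$-measurable number $(1+\beta_{k-1})\lambda_{k-1}$. This replacement changes only the terms at cuts, and the changes are a.s. absolutely summable by Lemma 3(i). Thus $\mathbb P(\Omega_0)=1$. Fix a path in $\Omega_0$ and a point $x^*\in\Gamma$.

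**Energy inequality.** Applying the inclusion in (3.1) at $k$ and at $k-1$ gives
$$\langle v_k-G_k,x_{k+1}-x^*\rangle\ge g(x_k)-g(x^*)+\langle v_{k-1}-G_{k-1},d_{k+1}\rangle.$$
By monotonicity, $\langle T(x_k),x_k-x^*\rangle+g(x_k)-g(x^*)\ge0$. Therefore
$$\langle v_k,x_{k+1}-x^*\rangle\ge\langle\varepsilon_k,x_k-x^*\rangle+\langle G_k-G_{k-1},d_{k+1}\rangle+\langle v_{k-1},d_{k+1}\rangle.$$
With $\theta_k=\theta\lambda_k/\lambda_{k-1}$, relation (3.1) and Young's inequality give
$$\begin{aligned}
\alpha^{-1}\|z_{k+1}-x^*\|^2&=\alpha^{-1}\|z_k-x^*\|^2-(1+q)\|s_k\|^2-2\lambda_k\langle v_k,x_{k+1}-x^*\rangle,\\
2\lambda_k\langle v_{k-1},d_{k+1}\rangle&=\theta_k\big(\|qs_{k-1}\|^2+\|d_{k+1}\|^2-\|s_k\|^2\big),\\
2\lambda_k|\langle G_k-G_{k-1},d_{k+1}\rangle|&\le\tfrac{\theta_k}2\|d_{k+1}\|^2+2q\lambda_k\lambda_{k-1}\|G_k-G_{k-1}\|^2.
\end{aligned}$$
Set $V_k=\alpha^{-1}\|z_k-x^*\|^2+\frac{\theta_{k-1}}2\|d_k\|^2$. Since $\limsup\theta_k\le\theta<1+q$, there is $c_0>0$ such that, for large $k$,
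$$V_{k+1}+c_0\|s_k\|^2\le V_k+E_k-2\lambda_k\langle\varepsilon_k,x_k-x^*\rangle,\tag{4.4}$$
where $E_k=2q\lambda_k\lambda_{k-1}\|G_k-G_{k-1}\|^2-\frac{\theta_{k-1}}2\|d_k\|^2$.

If neither $k$ nor $k-1$ is a cut, then $\theta_{k-1}\ge\theta$ and
$$\lambda_{k-1}\|G_k-G_{k-1}\|\le a_0\|d_k\|+\lambda_{k-1}(\|\varepsilon_k'\|+\|\varepsilon_{k-1}\|).$$
Because $2qa_0^2<\theta/2$, it follows that $E_k\le C(\|\varepsilon_k'\|^2+\|\varepsilon_{k-1}\|^2)$ for all large such $k$.

For the remaining $k$, (4.2) gives $E_k\le C\lambda_{k-1}^2(1+\|d_k\|^2)$, and the numbers $\lambda_{k-1}$ are summable over these indices by Lemma 3(i). Combining the two cases with (3.1), we find a summable sequence $e_k\ge0$ such that
$$E_k\le e_k(1+\|s_{k-1}\|^2+\|s_{k-2}\|^2)\quad\text{for large }k.\tag{4.5}$$

**Conclusion.** Sum (4.4) from an index beyond which $e_k\le c_0/4$. Since $M_k$ is nondecreasing, (4.3) and summation by parts bound the partial sums of the noise term by $CM_k$. Hence
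$$V_{k+1}+\tfrac{c_0}2\sum_{i\le k}\|s_i\|^2\le CM_k.$$
As $x_{k+1}=(z_{k+1}-qz_k)/\alpha$, we get $M_{k+1}^2\le CM_{k+1}$. So the iterates are bounded and $\sum\|s_k\|^2<\infty$. In particular, $d_k\to0$ and $G_k-T(x_{k+1})\to0$.

The right side of (4.5) is now summable, and $\sum\lambda_k\langle\varepsilon_k,x_k-x^*\rangle$ converges by Abel's test. By (4.4), $V_k$ converges, which proves ii).

Since $z_k\in X$ and $g$ is Lipschitz on bounded sets,
$$\langle v_k-G_k,s_k\rangle\le g(z_k)-g(x_{k+1})\le C\|s_k\|.$$
Thus $\|v_k\|\le\|G_k\|+C$, which completes i). Finally, along the cuts,
$$a_0\|d_k\|/\lambda_{k-1}<\|T(x_k)-T(x_{k-1})\|+\|\varepsilon_k\|+\|\varepsilon'_k\|\to0.\qquad\square$$

**Theorem 1.** *Under (A1)–(A5), the sequences $\{x_k\}$ and $\{z_k\}$ converge a.s. to a common random point $\bar x\in X$. Almost surely on the event $\{\sum\lambda_k=\infty\}$, we have $\bar x\in\Gamma$. In particular, $\bar x\in\Gamma$ a.s. if $\mathbb E\mathcal L<\infty$.*

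*Proof.* Fix a path in $\Omega_0$ and let $A=T+\partial h$, so that $\Gamma=A^{-1}(0)$. By (3.1) and Lemma 4(i), the distance from $(z_k,v_k)$ to the graph of $A$ tends to zero.

If $\sum\lambda_k<\infty$, then $\sum\|s_k\|<\infty$, and both sequences converge to the same point.

Suppose that $\sum\lambda_k=\infty$. By Lemma 4(ii), it suffices to find one cluster point in $\Gamma$. If there are finitely many cuts, then $v_k=s_k/\lambda_k\to0$, and every cluster point is in $\Gamma$.

Otherwise $\lambda_k\to0$. The stepsizes at cuts are summable, so there are also infinitely many non-cuts. Hence there are infinitely many non-cuts $k$ for which $k+1$ is a cut. Along them, Lemma 4(iii) gives
$$\frac{d_{k+1}}{\lambda_k}=\frac{q\,v_{k-1}}{1+\beta_{k-1}}-v_k\to0.\tag{4.6}$$
Along a subsequence, $z_k\to y$, $v_{k-1}\to w$ and $v_k\to qw$. Both $w$ and $qw$ belong to $Ay$. Lemma 2 yields $\|A^0y\|^2=q\|A^0y\|^2$, so $y\in\Gamma$.

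The last assertion follows from Lemma 3(ii). □

### 4.2. Moments of order less than one

Suppose that the limit is not a solution. We show that a short step following a non-cut can then occur only when the sum of all remaining stepsizes is comparable to the current one. The argument is a form of the semismoothness of convex functions [14].

**Lemma 5.** *Fix a path in $\Omega_0$ with $\bar x\notin\Gamma$, and put $R_k=\sum_{i\ge k}\lambda_i<\infty$. There is an integer $K$ such that every non-cut $k\ge K$ with $\|d_{k+1}\|\le\lambda_k/K$ satisfies $R_k\le K\lambda_k$.*

*Proof.* Let $f=h+\langle T(\bar x),\cdot\rangle$ and $w_k=v_k-G_k+T(\bar x)$. Then $w_k\in\partial f(x_{k+1})$ and $w_k-v_k\to0$. Since $0\notin\partial f(\bar x)$, we have $\liminf\|v_k\|>0$. By convexity, for large $k$,
$$f(z_k)-f(z_{k+1})\ge\alpha\big(f(z_k)-f(x_{k+1})\big)\ge\alpha\lambda_k\langle w_k,v_k\rangle\ge c\lambda_k.$$
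Summing, and using the boundedness of $v_k$, we obtain
$$f(z_k)-f(\bar x)\ge cR_k,\qquad\|z_k-\bar x\|\le CR_k.\tag{4.7}$$

If the lemma fails, there is a sequence of non-cuts $k\to\infty$ along which (4.6) holds and $\lambda_k/R_k\to0$. Along it, $\|x_{k+1}-z_k\|=o(R_k)$. Since $f$ is Lipschitz on bounded subsets of $X$, (4.7) allows us to pass to a subsequence with
$$w_{k-1}\to w,\quad w_k\to qw,\quad\frac{x_{k+1}-\bar x}{R_k}\to e,\quad\frac{f(x_{k+1})-f(\bar x)}{R_k}\to\vartheta>0.$$
By closedness, $w\in\partial f(\bar x)$. The subgradient inequalities at $\bar x$ and at $x_{k+1}$ give
$$\langle w,x_{k+1}-\bar x\rangle\le f(x_{k+1})-f(\bar x)\le\langle w_k,x_{k+1}-\bar x\rangle.$$
Dividing by $R_k$ and passing to the limit yields $\langle w,e\rangle\le\vartheta\le q\langle w,e\rangle$. Thus $\vartheta\le q\vartheta$, a contradiction. □

**Theorem 2.** *Suppose that (A1)–(A5) hold, that $N_k=O(k^\tau)$ with $\tau>1$, and that $\mathbb E\mathcal L^p<\infty$ for some $p>\tau/(\tau+4)$. Then $\{x_k\}$ converges a.s. to a point of $\Gamma$.*

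*Proof.* By Theorem 1 we may assume that $p<1$. The hypothesis on $p$ says that
$$b:=\tau(1-p)/p<4.$$

**Step 1: The quotient at slow indices.** For an integer $K\geq1$, call $k$ *slow* if $\|d_k\|\le\lambda_{k-1}/K$. Let $m_k$ be the number of slow indices up to $k$. Both this property and $m_k$ are $\mathcal F_k$-measurable.

By (4.1) and the subadditivity of $t\mapsto t^p$, we have $\mathbb E[Q_k^p\mid\mathcal F_k]\le N_k^{1-p}\mathbb E\mathcal L^p$. The conditional Markov inequality gives
$$\sum_k\mathbb P\big(k\text{ is slow},\ Q_k^p>m_k^2N_k^{1-p}\big)\le\mathbb E\mathcal L^p\sum_{m\ge1}m^{-2}<\infty.$$
So almost surely, simultaneously for all $K$,
$$Q_k^p\le m_k^2N_k^{1-p}\quad\text{for all large slow }k.\tag{4.8}$$

Fix such a path in $\Omega_0$, suppose that $\bar x\notin\Gamma$, and take $K$ from Lemma 5. Since $\sum\lambda_k<\infty$, there are infinitely many cuts. All large cuts are slow by Lemma 4(iii).

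If $k\ge K$ and $k+1$ is slow, then one of $k,\dots,k+K$ is a cut. Indeed, otherwise $R_k\ge(K+1)\lambda_k$, contrary to Lemma 5. Hence $m_k=O(J_k)$. Put $\ell(k)=\log(1/\lambda_k)$. Lemma 3(i) gives $J_k=O(\ell(k))$. At a cut we have $\lambda_k=a_1/Q_k$, so (4.8) yields
$$\ell(k)\le b\log k+O(\log\ell(k))\quad\text{along the cuts}.\tag{4.9}$$

**Step 2: The time between cuts.** If all large indices were cuts, then $\ell(k)\ge ck$ for large $k$, contradicting (4.9). So the cuts form infinitely many finite maximal runs of consecutive indices. Let $k_j$ be the last index of the $j$th run, and put $\ell_j=\ell(k_j)$. After discarding finitely many runs, we may assume that all their indices are slow and exceed $K$. Since $\rho<1$ and $\sum\beta_k<\infty$, we may also assume that $0<\ell_1<\ell_2<\cdots$.

For $j\ge2$, Lemma 5 applies to the index $k$ just before run $j$. It gives $R_k\le K\lambda_k\le KBe^{-\ell_{j-1}}$. Each index between runs $j$ and $j+1$ has stepsize at least $e^{-\ell_j}$. There are therefore at most $KBe^{\ell_j-\ell_{j-1}}$ such indices.

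Put $\Delta_j=\max_{2\le i\le j}(\ell_i-\ell_{i-1})$. Since $j\le J_{k_{j+1}}=O(\ell_{j+1})$,
$$k_{j+1}\le k_2+J_{k_{j+1}}+jKBe^{\Delta_j}\le C\ell_{j+1}e^{\Delta_j}.$$
Fix $b'\in(b,4)$. Inserting this bound into (4.9) gives
$$\ell_{j+1}\le b'\Delta_j\quad\text{for all large }j.\tag{4.10}$$

**Step 3: The constant four.** Since $\ell_j\to\infty$, (4.10) forces $\Delta_j\to\infty$. Let $j_1<j_2<\cdots$ be the indices at which $\Delta_j$ strictly increases, and put $Y_r=\ell_{j_r}$. For large $r$,
$$Y_{r+1}\le b'\Delta_{j_{r+1}-1}=b'(\ell_{j_r}-\ell_{j_r-1})\le b'(Y_r-Y_{r-1}).$$
This recursion is familiar from the lower bound for online bidding [15]. Because $1-1/t\le t/4$ for $t>0$, it implies
$$\frac{Y_{r+1}}{Y_r}\le\frac{b'}4\cdot\frac{Y_r}{Y_{r-1}}.$$
These ratios therefore tend to zero, although each exceeds one. This contradiction proves that $\bar x\in\Gamma$. □

## 5. Examples and sharpness

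Fix any admissible $\theta,a_0,a_1$ and $\{\beta_k\}$. In this section $n=2$, and we write $x_k=(u_k,y_k)$ and $z_k=(\bar u_k,\bar y_k)$.

Both examples use the noise $\sin(\zeta y+\omega)$, where $\zeta\ge1$ is a random frequency and $\omega$ is an independent uniform phase on $[0,2\pi]$. For every interval $I$ and every $t\in\mathbb R$,
$$\mathbb P(\sin(\omega+t)\in I)\le\sqrt{|I|/2}.\tag{5.1}$$
Indeed, among intervals of a given length $|I|\le2$, the probability is largest for $[1-|I|,1]$, where it equals $\frac2\pi\arcsin\sqrt{|I|/2}$.

**Lemma 6.** *Let $(\zeta_j,\omega_j)$, $j\le N$, be independent copies of $(\zeta,\omega)$. If $0<2t|y-y'|\le1$ and $0<\epsilon<1$, then*
$$\Big|\sum_{j\le N}\big(\sin(\zeta_jy+\omega_j)-\sin(\zeta_jy'+\omega_j)\big)\Big|>\frac{\epsilon t}2|y-y'|$$
*with probability at least $(1-\sqrt\epsilon)\big(1-e^{-N\mathbb P(t\le\zeta\le2t)}\big)$.*

*Proof.* The second factor is a lower bound for the probability that some $\zeta_j$ lies in $[t,2t]$. Condition on all frequencies, select such a $j$, and condition on the other phases. The $j$th term is a sinusoid in $\omega_j$ with amplitude $2\sin(\zeta_j|y-y'|/2)\ge t|y-y'|/2$. Now apply (5.1) with $|I|\le2\epsilon$. □

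### 5.1. Stalling at the critical moment

**Theorem 3.** *Let $\tau>1$, let $N_k\ge ck^\tau$ for some $c>0$, and put $p=\tau/(\tau+4)$. There is a problem in $\mathbb R^2$ satisfying (A1)–(A5), with a constant expected operator, bounded samples and $\mathbb E\mathcal L^p<\infty$, such that SiPPA started at $(1,0)$ satisfies*
$$\mathbb P\big(\operatorname{dist}(x_k,\Gamma)\ge1\text{ for all }k\big)\ge1-\frac5{\log(1/\lambda_0)}$$
*for all sufficiently small $\lambda_0$. The problem depends on $\{N_k\}$ and on the fixed parameters of the algorithm.*

The mechanism is as follows. When $x_k$ reaches a kink of $g$, it pauses there while $z_k$ lags behind. During the pause, the difference quotient detects a high frequency and the stepsize is cut. The next iterate then falls back almost to $z_k$. The return to the kink takes longer, so the next pause meets a larger batch, which contains a higher frequency.

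*Proof.* **Construction.** Choose $\delta>0$ with $3\delta\le\min\{a_0\alpha,q^2/B\}$. Since $a_0<1$, we have $3\delta\le\alpha$. Define
$$\Lambda(t)=t\max_{k\le t}N_k\quad(t\ge1),\qquad\phi(u)=\int_0^{\min\{u_+,1\}}\Lambda(t^{-4})^{-6/p}\,dt,$$
where $u_+=\max\{u,0\}$. The integrand is nondecreasing with values in $(0,1]$. Thus $\phi$ is $1$-Lipschitz, takes values in $[0,1]$, and is positive exactly on $(0,\infty)$.

Let $\xi=(\zeta,\omega,\eta)$ have independent components. Here $\eta$ is uniform on $[-1,1]$, and $\zeta$ has density proportional to $t^{-1-p}(\log t)^{-2}$ on $[e,\infty)$. Set
$$X=\{(u,y):u\ge-1\},\qquad g(u,y)=(1-2\delta)|u|,$$
$$T((u,y),\xi)=\big(1+\delta\sin(\zeta y+\omega),\ \delta\eta\phi(u)\big).$$
Then $T\equiv(1,0)$ and $\Gamma=\{u=-1\}$. We can take $\mathcal L=\zeta$, and $\mathbb E\zeta^p<\infty$.

Let $\gamma_k\in[2-3\delta,2]$ be the first coordinate of $G_k$ plus $1-2\delta$. Let $\bar\eta_k$ be the batch mean of $\eta$, which is nonzero a.s. We use three facts.

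(F1) If $\bar u_k>\lambda_k\gamma_k$, then $u_{k+1}=\bar u_k-\lambda_k\gamma_k>0$. Otherwise $u_{k+1}\le0$, with equality if $\bar u_k\ge3\delta\lambda_k$. This is the soft-thresholding formula.

(F2) By (3.1), $y_{k+1}-y_k=\delta\big(q\lambda_{k-1}\bar\eta_{k-1}\phi(u_{k-1})-\lambda_k\bar\eta_k\phi(u_k)\big)$ for $k\ge2$.

(F3) If $\|d_{k+1}\|\ge\alpha\lambda_k$, then $k+1$ is not a cut, whatever its batch. Indeed, any two oracle values differ by at most $3\delta\le a_0\alpha$.

Put $\kappa=3+3/p$, and let $M_*$ be a sufficiently large constant. In this proof all constants are deterministic and independent of $\lambda_0$. The *size* of an index $i$ is $M=\bar u_i/\lambda_i$. Call $i$ *good* if either $i=1$ or $u_i=0$, and in addition
$$0<\bar u_i\le1,\qquad M\ge\max\{M_*,i\},\qquad\lambda_iM^2\ge(\log M)^{\kappa+1}.\tag{5.2}$$

**Claim.** *Suppose that $i$ is good with size $M$. Conditionally on $\mathcal F_{i+1}$, with probability at least $1-2/\log M$ there is a good index $i'>i$ of size at least $M^2$ such that $u_k\ge0$ for $i\le k\le i'$.*

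To prove the claim, write $\mu=\lambda_i\le1/M$ and $W=\Lambda(\mu^{-2})\ge\mu^{-2}\ge M^2$. By construction,
$$\phi(u)\le W^{-6/p}\quad\text{for }u\le\sqrt\mu.\tag{5.3}$$

**Step 1: Descent to the kink.** Let $m\ge i$ be the first index with $u_{m+1}\le0$. By (F1), $u_{i+1}\ge(M-2)\mu>0$. Moreover $|u_{i+1}-u_i|\ge\mu$, both when $i=1$ and when $u_i=0$. By (F3), $i+1$ is not a cut. If $i<k<m$ and $k$ is not a cut, then (3.1) gives
$$u_k-u_{k+1}=\lambda_k\gamma_k-q\lambda_{k-1}\gamma_{k-1}\ge(2\alpha-3\delta)\lambda_k\ge\alpha\lambda_k.$$
By induction, (F3) excludes cuts at $i+1,\dots,m$. Hence $\mu\le\lambda_k\le B\mu$ for $i\le k\le m$.

For $i\le k<m$, the decrement $\bar u_k-\bar u_{k+1}=\alpha\lambda_k\gamma_k$ lies in $[\alpha\mu,2B\mu]$, and $\bar u_{k+1}\ge q\bar u_k>0$. So $m-i\le M/\alpha$. Since $\bar u_m\le2\lambda_m\le 2B\mu$, we also have $m-i+1\ge M/(2B)$. In particular,
$$m\ge i+2,\qquad M/(2B)\le m+2\le M^2\le\mu^{-2}.\tag{5.4}$$

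Next, $\bar u_m\ge q\bar u_{m-1}\ge q\mu\ge3\delta\lambda_m$, so $u_{m+1}=0$. Furthermore,
$$0<u_{m-1},u_m\le\bar u_{m-2}\le2B\mu/q^2\le\sqrt\mu.$$
From (F2) and (5.3) we conclude that, almost surely,
$$|y_{m+1}-y_m|\le W^{-6/p},\qquad0<|y_{m+2}-y_{m+1}|\le W^{-6/p}.\tag{5.5}$$

**Step 2: A cut at $m+1$ is unlikely.** Let $i<k\le\mu^{-2}$. On the event $\{k\le m\}\in\mathcal F_k$, the stepsize $\lambda_k=(1+\beta_{k-1})\lambda_{k-1}$ does not depend on $\xi_k$. Condition on everything in $\xi_k$ except one phase. By (F1), (5.1) and $N_k/\mu\le W$, the probability that $k\le m$ and $0<u_{k+1}\le W^{-5}$ is at most
$$\big(W^{-5}N_k/(\delta\mu)\big)^{1/2}\le\delta^{-1/2}W^{-2}.$$
Summing over at most $W$ values of $k$ gives $\mathbb P(u_m\le W^{-5})\le C/W$.

The event $\{m+1=k\}$ belongs to $\mathcal F_k$, so the batches at $m+1$ and $m+2$ consist of fresh independent samples. If $u_m>W^{-5}$, then $\|d_{m+1}\|>W^{-5}$, and (5.5) gives
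$$\mathbb E[Q_{m+1}\mid\mathcal F_{m+1}]\le1+W^5\,\mathbb E\min\{2,\zeta W^{-6/p}\}\le1+2W^{-1}\mathbb E\zeta^p\le C.$$
A cut requires $Q_{m+1}>a_0/\lambda_m\ge a_0M/B$. By Markov's inequality, the total probability of a cut at $m+1$ is at most $C/M$.

**Step 3: A deep cut at $m+2$.** Suppose that $m+1$ is not a cut. Then $\lambda_m\le\lambda_{m+1}\le B\mu$, and $\bar u_{m+1}=q\bar u_m$ satisfies
$$3\delta\lambda_{m+1}\le q^2\mu\le\bar u_{m+1}\le2q\lambda_m\le\lambda_{m+1}\gamma_{m+1}.$$
Hence $u_{m+2}=0$ and $q^3\mu\le\bar u_{m+2}\le1$. In particular, $\|d_{m+2}\|=|y_{m+2}-y_{m+1}|$.

Write $N=N_{m+2}=\nu M^\tau$, where $\nu\ge c$ by (5.4). Take $t=NM^4(\log M)^{-3/p}$. Then $t\le W^3$, so $0<2t\|d_{m+2}\|\le1$ by (5.5). Using $\tau(1-p)=4p$, we get
$$N\,\mathbb P(t\le\zeta\le2t)\ge\frac{cNt^{-p}}{(\log t)^2}\ge\frac{c\,\nu^{1-p}(\log M)^3}{(\log\nu+(\tau+4)\log M)^2}\ge c\log M.$$
Apply Lemma 6 with $\epsilon=(\log M)^{-2}$. Except with probability at most $1/\log M+M^{-c}$,
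$$Q_{m+2}\ge\frac{\delta\epsilon t}{2N}\ge\frac{M^4}{(\log M)^\kappa}.\tag{5.6}$$
In that case (5.2) gives $\lambda_{m+1}Q_{m+2}\ge M^2>a_0$, so $i'=m+2$ is a cut.

**Step 4: The new index is good.** By (5.6) and (5.2), the size of $i'$ satisfies
$$M'=\frac{\bar u_{i'}Q_{i'}}{a_1}\ge\frac{q^3\mu M^4}{a_1(\log M)^\kappa}\ge M'':=\frac{q^3}{a_1}M^2\log M\ge M^2\ge i'.$$
Also, by (5.2),
$$q^3\mu M''\ge c(\log M)^{\kappa+2}\ge(\log M'')^{\kappa+1}.$$
The function $t/(\log t)^{\kappa+1}$ is increasing for large $t$, so the inequality between the outer terms also holds with $M'$ in place of $M''$. Thus
$$\lambda_{i'}(M')^2=\bar u_{i'}M'\ge q^3\mu M'\ge(\log M')^{\kappa+1},$$
and $i'$ is good. The exceptional events have total probability at most $C/M+M^{-c}+1/\log M\le2/\log M$. This proves the claim.

**Conclusion.** Since $x_1=x_0$, we have $\lambda_1=(1+\beta_0)\lambda_0$. For small $\lambda_0$, the index $1$ is good with size $1/\lambda_1$. Apply the claim repeatedly. The logarithm of the size at least doubles each time, so the probability that some application fails is at most
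$$\sum_{j\ge0}\frac2{2^j\log(1/\lambda_1)}\le\frac5{\log(1/\lambda_0)}.$$
Outside this event, $u_k\ge0$ for all $k$, and hence $\operatorname{dist}(x_k,\Gamma)\ge1$. □

### 5.2. Vanishing stepsizes

The next example shows that Theorems 1 and 2 cannot be obtained from a positive lower bound on the stepsizes.

**Proposition 1.** *Let $N_k\asymp k^\tau$ with $\tau>1$, and let $B\lambda_0<\alpha$. There is a problem in $\mathbb R^2$ satisfying (A1)–(A5), with $\mathbb E\mathcal L^p<\infty$ for all $p<1+1/\tau$, on which SiPPA started at $(0,1)$ has $\lambda_k\to0$ a.s.*

*Proof.* Take $X=\mathbb R^2$, $g(u,y)=|u|$ and $T((u,y),\xi)=(\sin(\zeta y+\omega),y)$, where $\mathbb P(\zeta>t)=t^{-1-1/\tau}$ for $t\ge1$. Then $T(u,y)=(0,y)$, $\Gamma=\{0\}$, and we can take $\mathcal L=1+\zeta$.

The iterates satisfy $u_k=0$ and $y_{k+1}=\bar y_k-\lambda_ky_k$. Since $\lambda_k<\alpha$, induction gives
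$$0<q\bar y_k<y_{k+1}\le\bar y_{k+1}\le\bar y_k.$$
Consequently $\bar y_{k+1}\le(1-\alpha q\lambda_k)\bar y_k$. At every non-cut $k\ge2$ we also have $y_{k+1}-y_k=q\lambda_{k-1}y_{k-1}-\lambda_ky_k<0$.

Consider the event that there are finitely many cuts. On it, $\|d_k\|$ is eventually positive and decays geometrically. Fix an integer $M\ge1$ and apply Lemma 6 with $t=8MN_k$ and $\epsilon=1/4$. On this event, for all large $k$,
$$\mathbb P(Q_k>M\mid\mathcal F_k)\ge\tfrac12\big(1-e^{-cN_k^{-1/\tau}}\big)\ge c/k,$$
with constants depending on $M$. By Lévy's conditional Borel–Cantelli lemma, $\sup_kQ_k=\infty$ a.s. on the event. However, on the same event $Q_k\le a_0/\lambda_{k-1}$ for large $k$, and $\inf\lambda_k>0$. The event therefore has probability zero, and Lemma 3(i) finishes the proof. □

### 5.3. The exact thresholds

**Corollary 1.** *Fix the parameters of Algorithm 1, the batch sizes, and $p>0$. Consider all problems satisfying (A1)–(A5) with $\mathbb E\mathcal L^p<\infty$, and all starting points.*

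*i) If $N_k\asymp k^\tau$ with $\tau>1$, then SiPPA converges a.s. to a solution in all these cases if and only if $p>\tau/(\tau+4)$.*

*ii) For the same batch sizes, $\inf_k\lambda_k>0$ a.s. in all these cases if and only if $p\ge1+1/\tau$.*

*iii) If $N_k/k^\tau\to\infty$ for every $\tau$, then SiPPA converges a.s. to a solution in all these cases if and only if $p\ge1$.*

*Proof.* Remark 2 removes the restrictions on $\lambda_0$ in the examples. Part i) follows from Theorems 2 and 3. Part ii) follows from Lemma 3(iii) and Proposition 1. In iii), sufficiency is Theorem 1. For $p<1$, apply Theorem 3 with $\tau>1$ so large that $\tau/(\tau+4)\ge p$. □

## 6. Conclusions

Under (A1)–(A5), the moment of the sample Lipschitz modulus that SiPPA needs is determined by the growth of its batches. For $N_k\asymp k^\tau$, every order above $\tau/(\tau+4)$ is sufficient, and the critical order itself is not. For superpolynomial batches, the first moment is sufficient and no smaller order is. Convergence to a solution thus persists well beyond the range in which the stepsizes stay away from zero, but it does not hold in the generality asserted in [9].

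Our sufficiency proofs use the fact that $g$ is Lipschitz on bounded sets. We have not determined whether the same thresholds hold for extended-valued regularizers with unbounded slopes, and we make no claim about convergence rates.

## References

1. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
2. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, 2026, arXiv:2610.34975.
3. P. T. Hoai, N. T. Vinh, N. P. H. Chung, A novel stepsize for gradient descent method, *Oper. Res. Lett.*, **53** (2024), 107072.
4. P. T. Hoai, A new proximal gradient algorithm for solving mixed variational inequality problems with a novel explicit stepsize and applications, Optimization Online, 2024.
5. K. Oikonomidis, E. Laude, P. Latafat, A. Themelis, P. Patrinos, Adaptive proximal gradient methods are universal without approximation, *Proceedings of the 41st International Conference on Machine Learning*, PMLR **235**, 2024.
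6. A. N. Iusem, A. Jofré, R. I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, *SIAM J. Optim.*, **29** (2019), 175–206.
7. Z. Xiao, U. V. Shanbhag, Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants, 2026, arXiv:2610.41065.
8. Z. Chu, H. Liu, Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, 2026, arXiv:2610.14839.
9. M. Dilshad, I. Al-Dayel, F. O. Nwawuru, P. Agarwal, A single-projection proximal algorithm for stochastic mixed variational inequalities with applications to breast cancer screening, *AIMS Mathematics*, **11** (2026), 10533–10565.
10. R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, **149** (1970), 75–88.
11. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, Amsterdam: North-Holland, 1973.
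12. D. Burago, Y. Burago, S. Ivanov, *A course in metric geometry*, Providence: American Mathematical Society, 2001.
13. C. M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.*, **13** (1973), 97–106.
14. R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.*, **15** (1977), 959–972.
15. M. Chrobak, C. Kenyon, J. Noga, N. E. Young, Incremental medians via online bidding, *Algorithmica*, **50** (2008), 455–478.
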